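# New Feature Utility Is Predictable Only for Quadratic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of a training set must be kept in order to predict, without re-training, the loss reduction from a feature that is proposed later. For linear predictors, we answer the question for every convex loss. If the loss is quadratic, a constant number of bits per example gives any fixed accuracy. If it is not, some fixed accuracy requires $\Omega(d^2/\log d)$ bits, on well-conditioned datasets with $d$ features and $O(d)$ examples that can themselves be stored in $O(d^2)$ bits. For logistic, hinge and exponential loss, that much memory is needed even to tell a feature that removes 99% of the loss from one that removes 1%. The dichotomy also separates ridge regression from the lasso. The lower bounds are unconditional and concern a single, non-adaptive candidate feature.

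## 1. Introduction

A deployed predictor is commonly improved by adding features, and the reliable way to value a candidate is to re-train with it. Koepke & Bilenko (2012) posed the problem of avoiding this step. They test whether a candidate correlates with the loss gradient of the current predictor, which reduces the problem to least squares for a broad class of losses. Their theory concerns whether the gain is positive. Prioritizing features requires the *size* of the gain, for which their evidence is empirical.

The size depends on how the existing coefficients adjust to the new feature, and the gradient does not record this. One would like to compute a little more information once, during training, and use it to value any later candidate. We determine when this is possible:

- *Quadratic losses*: a constant number of bits per example suffices for any fixed relative error.
- *All other convex losses*: some fixed accuracy requires keeping the whole training set, up to a logarithmic factor. This includes smooth, strongly convex losses that are arbitrarily close to quadratic.
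- *Classification losses*: with less memory than this, no method has smaller worst-case error than always guessing that the feature removes half of the loss.

The first statement follows from standard sketching ideas. The two lower bounds are the main contribution. They apply to every method of summarizing the data and place no limit on computation.

Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 proves the dichotomy. Section 5 treats classification and penalized learners, and Sections 6 and 7 give open questions and conclusions.

## 2. Related Work

Several methods estimate the gain from a feature without refitting. For least squares, Lin et al. (2011) correct the residual correlation by a subsampled estimate of collinearity. For general losses, Elenberg et al. (2018) bound gains using smoothness and strong convexity, and Hanada et al. (2023) use duality gaps to enclose the re-trained model. Our result shows that in the worst case such bounds cannot be made arbitrarily tight with a small summary. Our algorithm combines the classical added-variable formula with random probes, as used by Spielman & Srivastava (2011) for effective resistances. Kong & Valiant (2018) study a different resource, the number of samples needed to estimate an optimal loss.

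The closest lower bounds concern sketches that evaluate the loss at a *given* coefficient vector. Li et al. (2020) treat $\ell_p$ losses and M-estimators, and Dexter et al. (2024) treat logistic loss. Their reductions encode about one bit per example, which is within the budget of our algorithm for squared loss. Bounds of order $d^2$ are known for sketches that must be correct on all queries at once (Woodruff & Yasuda, 2022) and for solving regression in a stream (Clarkson & Woodruff, 2009). Those bounds hold for squared loss too, so they do not distinguish between losses. Classifications of sketchable objectives are known for frequency sums (Braverman & Ostrovsky, 2010) and for norms (Andoni et al., 2018). We know of none for the value of a re-optimized loss.

The proof borrows several ideas. Hypercontractivity was applied to one-way communication by Gavinsky et al. (2007). Hiding a signal in the Hadamard transform of an XOR comes from Forrelation (Aaronson, 2010; Girish et al., 2021), and recentering by random restrictions comes from Chattopadhyay et al. (2019). Priors that agree in their moments or at low frequencies are standard in functional estimation and deconvolution (Lepski et al., 1999; Cai & Low, 2011; Fan, 1991). Lemma 4.3 adapts the entropy method of Spencer (1985). What we add is a nearly optimal hiding theorem for any two finitely supported symmetric laws of equal variance, and a proof that re-training under any non-quadratic loss separates some such pair.

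## 3. New Feature Utility & Summaries

Let $X\in\mathbb R^{n\times d}$ have rows $x_i$, and let $y_1,\dots,y_n$ be the labels. The current predictor $w_0$ is a minimizer of $\frac1n\sum_i L(x_i^\top w,y_i)$, and $L_0$ is its loss. The utility of a new feature $z\in\mathbb R^n$ is

$$U(z)=L_0-\inf_{w,\,t}\ \frac1n\sum_{i=1}^n L(x_i^\top w+tz_i,\,y_i).$$

This is the reduction in expected loss when the true distribution is uniform on the examples. For differentiable convex losses, $U(z)>0$ exactly when $\langle\lambda,z\rangle\neq0$, where $\lambda_i=L'(x_i^\top w_0,y_i)$ and the derivative is taken in the first argument.

A *scheme with $S$ bits* has two parts. The encoder sees $(X,y,w_0)$ and writes an $S$-bit summary. The decoder sees the summary and $z$, and outputs an estimate $\hat U$. The decoder also receives $y$, $w_0$ and the predictions $Xw_0$ free of charge, so every method based on the loss gradient alone is a scheme with zero bits. Both parts may use shared randomness and unlimited computation.

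A scheme has *accuracy $\varepsilon$* on a class of instances if, for each instance in the class,

$$\mathbb P\big(|\hat U-U(z)|\le\varepsilon L_0\big)\ge 2/3 .$$

For nonnegative losses $0\le U\le L_0$, so this is weaker than relative error $\varepsilon$.

## 4. A Dichotomy for Utility Prediction

We first state the assumptions and the main theorem. Section 4.1 constructs two distributions that small summaries cannot distinguish. Section 4.2 shows that re-training distinguishes them. Section 4.3 gives the algorithm for quadratic losses.

**Loss Function Assumptions.** A function is *quadratic* if it is a polynomial of degree at most two. The loss is quadratic if every $L(\cdot,y)$ is.

**L1.** Each $L(\cdot,y)$ is a finite, nonnegative, nonconstant convex function on $\mathbb R$.

**L2.** For some label $y_1$, zero does not minimize $L(\cdot,y_1)$.

**L3.** If $L$ is quadratic, its leading coefficients lie between two positive constants.

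Without (L2), every utility is zero. Condition (L3) is used only to bound numerical precision in the algorithm. No smoothness or growth condition is needed.

**Data Assumptions.** To exclude hardness caused by ill-conditioning, call an instance *$K$-regular* if:

**D1.** All eigenvalues of $X^\top X/n$ lie in $[1/K,K]$.

**D2.** $\|z\|_\infty\le K$, and $z$ is at distance at least $\sqrt n/K$ from the column space of $X$.

**Theorem 4.1:** *Under (L1)–(L3), the following are equivalent:*

*T1. The loss is quadratic.*

*T2. For all $\varepsilon,K>0$, accuracy $\varepsilon$ on $K$-regular instances is attainable with $O(n)$ bits.*

*T3. For all $\varepsilon,K>0$, accuracy $\varepsilon$ on $K$-regular instances with $n\le Kd$ is attainable with $o(d^2/\log d)$ bits.*

*More precisely, if the loss is not quadratic, there are $\varepsilon,K,c>0$, depending only on the loss, with the following property. For every sufficiently large power of two $d$, accuracy $\varepsilon$ on $K$-regular instances with $n\le Kd$ requires $cd^2/\log d$ bits.*

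T1 implies T2 by Theorem 4.5 below, and T2 clearly implies T3. The last assertion, proved in Section 4.2, shows that T3 implies T1.

**Re-training and the XOR Problem.** Koepke & Bilenko note that features useful only through an XOR with existing ones escape their basic test. A linear predictor cannot represent an XOR, but a non-quadratic loss creates one: a mixed difference of its derivative multiplies a bit of $X$ by a bit of $z$. Optimizing the other coefficients then evaluates the convex conjugate of the loss on the Hadamard transform of these products. We show that a small summary cannot determine such a statistic.

**Notation and Standard Facts.** Throughout, $m$ is a large power of two, and constants do not depend on $m$. Let $H$ be the symmetric orthogonal Hadamard matrix with entries $\pm m^{-1/2}$. For $v\in\mathbb R^m$ put $\operatorname{rms}(v)=\|v\|_2/\sqrt m$. The coordinatewise product is written $\circ$, and information is measured in nats. We use two published facts.

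**S1.** (Bonami, 1970.) For a function on the uniform cube $\{\pm1\}^N$, let $\mathsf N_\rho$ multiply the Fourier coefficient of each set $\mathcal S$ by $\prod_{i\in\mathcal S}\rho_i$. If all $\rho_i=r\in[0,1]$, then $\|\mathsf N_\rho f\|_2\le\|f\|_{1+r^2}$.

**S2.** (Litvak et al., 2005.) There is an absolute $c_0>0$ such that, with probability $1-o(1)$, a uniform $G\in\{\pm1\}^{2m\times m}$ satisfies $\|Gu\|_1\ge c_0m\|u\|_2$ for all $u$. A uniform $N\times m$ sign matrix with $N\ge m$ has operator norm $O(\sqrt N)$ with probability $1-o(1)$. We fix one $G$ with both properties.

### 4.1. Indistinguishable Features

Let $R$ be a positive integer, let $\eta\in(0,1]$, and put $N=Rm$. Index $\mathbb R^N$ by pairs $(i,r)\in[m]\times[R]$, and define $\mathcal F:\mathbb R^N\to\mathbb R^m$ by

$$\mathcal Fh=H\Big(\frac{2}{\eta R}\sum_{r=1}^R h_{ir}\Big)_{i\in[m]} .$$

Given a random $\omega\in\{\pm1\}^N$, consider the following game. A uniform matrix $A\in\{\pm1\}^{N\times m}$ and a uniform index $J\in[m]$ are drawn independently of each other and of $\omega$. Put $a=Ae_J$ and $b=a\circ\omega$. The encoder sees $A$ and sends $S$ bits. The decoder sees this message and $(J,b)$, and accepts or rejects.

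**Theorem 4.2:** *Let $\mu_0,\mu_1$ be finitely supported symmetric laws on $\mathbb R$ with equal variance, and let $\delta>0$. There is $\eta\in(0,1]$ such that, for every sufficiently large $R$, the following holds for some $c>0$ and all large $m$. There are distributions $\mathcal D_0,\mathcal D_1$ of pairs $(\zeta,\omega)\in\mathbb R^m\times\{\pm1\}^N$ such that:*

*(a) Under $\mathcal D_\iota$, the coordinates of $\zeta$ are i.i.d. with law $\mu_\iota$, and $\operatorname{rms}(\mathcal F\omega-\zeta)\le\delta$ with probability at least $0.99$.*

*(b) If $S\le cm^2/\log m$, the acceptance probabilities of any protocol under $\mathcal D_0$ and $\mathcal D_1$ differ by at most $0.1$.*

*Proof.* **Step 1: matching low frequencies.** Let $\varphi$ be a real Schwartz function whose Fourier transform equals 1 on $[-1,1]$. For $0<\alpha\le1$, let $h$ be the convolution of $\mu_0-\mu_1$ with $\alpha\varphi(\alpha x)$. The moments of $\mu_0-\mu_1$ of orders 0, 1 and 2 vanish. Taylor's theorem therefore gives $|h(x)|\le C\alpha^4(1+\alpha|x|)^{-4}$, and so

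$$\int(1+x^2)|h(x)|\,dx=O(\alpha).$$

Since $\int h=0$, the positive and negative parts $h_\pm$ have the same mass $\varkappa$. Define probability laws

$$\tilde\mu_0=\frac{\mu_0+h_-\,dx}{1+\varkappa},\qquad \tilde\mu_1=\frac{\mu_1+h_+\,dx}{1+\varkappa}.$$

Their difference is proportional to $\mu_0-\mu_1-h\,dx$, so their characteristic functions agree on $[-\alpha,\alpha]$.

Under $\mathcal D_\iota$, draw i.i.d. pairs $(\zeta_j,\xi_j)$ as follows. Take $\zeta_j\sim\mu_\iota$. With probability $1/(1+\varkappa)$ set $\xi_j=\zeta_j$, and otherwise draw $\xi_j$ independently from the added component. Then $\xi_j\sim\tilde\mu_\iota$ and $\mathbb E(\xi_j-\zeta_j)^2=O(\alpha)$. Given these pairs, draw the signs $\omega_{ir}$ independently with means

$$\rho_{ir}(\xi)=\tfrac12\sin\big(\eta(H\xi)_i\big).$$

**Step 2: proof of (a).** The $i$th coordinate of $H\mathcal F\omega$ has conditional mean $\eta^{-1}\sin(\eta(H\xi)_i)$ and conditional variance at most $4/(\eta^2R)$. The function $\eta^{-1}\sin(\eta u)$ is 1-Lipschitz and differs from $u$ by at most $\eta^2|u|^3$. The sixth moments of $(H\zeta)_i$ are bounded by Khintchine's inequality. Since $H$ is orthogonal,

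$$\big(\mathbb E\operatorname{rms}(\mathcal F\omega-\zeta)^2\big)^{1/2}\le\frac{2}{\eta\sqrt R}+O(\sqrt\alpha)+O(\eta^2).$$

Choose $\alpha$ and $\eta$ small, and then $R$ large, so that this is at most $\delta/10$. Markov's inequality gives (a).

**Step 3: a bound at complex biases.** Put $k=\alpha^2m/(48\ln m)$. Let $f:\{\pm1\}^N\to[0,e^k]$ have mean at most 1, and let $\chi:\{\pm1\}^N\to[0,1]$. The function

$$P(\rho)=\mathbb E[\chi\cdot\mathsf N_\rho f]$$

is a multilinear polynomial on $\mathbb C^N$. For $\rho\in[-1,1]^N$ it equals $\mathbb E f(a)\chi(a\circ\omega)$, where $a$ is uniform and $\omega$ has independent coordinates with means $\rho$. We claim that

$$|P(\rho+\rho')|\le e^{4k\nu^2}\quad\text{if }\rho\in[-\tfrac12,\tfrac12]^N,\ \rho'\in\mathbb C^N,\ \|\rho'\|_\infty\le\nu\le\tfrac12. \tag{1}$$

By multilinearity, $P(\rho+\rho')$ is the average, over all sets $\mathcal I\subseteq[N]$, of $P$ at the point equal to $2\rho'$ on $\mathcal I$ and $2\rho$ elsewhere. Fix $\mathcal I$. The noise outside $\mathcal I$ is an averaging operator, so it maps $f$ to a function $f_1$ with values in $[0,e^k]$ and mean at most 1.

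Now fix the variables outside $\mathcal I$, and put $p=1+4\nu^2$. By Parseval's identity and (S1), applying the remaining noise to this restriction of $f_1$ gives a function whose $L^2$ norm is at most the $L^p$ norm of the restriction. Averaging over the fixed variables and using Jensen's inequality bounds $|P|$ at the chosen point by

$$\|f_1\|_p\le e^{k(p-1)/p}\le e^{4k\nu^2}.$$

This proves (1).

**Step 4: exchanging one coordinate at a time.** Fix all coordinates of $\xi$ except $\xi_j$, and put $\vartheta=\eta\xi_j/\sqrt m$. Each bias has the form $\frac12\sin(c_i\pm\vartheta)$ with $c_i$ real. Hence

$$P(\rho(\xi))=\sum_{|l|\le N}P_l\,e^{\mathrm il\vartheta}$$

is a trigonometric polynomial. Adding $\pm\mathrm i\nu$ to a real $\vartheta$, with $0\le\nu\le\frac12$, changes each bias by at most $\frac12\nu\cosh\nu\le\nu$. Computing Fourier coefficients on these two lines and using (1) gives

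$$|P_l|\le e^{4k\nu^2-|l|\nu}.$$

Take $\nu=\alpha\sqrt m/(8k)$, which is at most $\frac12$ for large $m$. Then $|P_l|\le m^{-3}$ whenever $|l|>\alpha\sqrt m$. The remaining terms have equal expectations under $\tilde\mu_0$ and $\tilde\mu_1$, by Step 1. Changing the law of $\xi_j$ thus changes the expectation by at most $4Nm^{-3}$. Changing all $m$ coordinates gives

$$\big|\mathbb E_{\mathcal D_0}f(a)\chi(a\circ\omega)-\mathbb E_{\mathcal D_1}f(a)\chi(a\circ\omega)\big|\le 4R/m. \tag{2}$$

**Step 5: proof of (b).** Condition on all randomness of the protocol, and let $M$ be the message. Let $f_{M,J}$ be the conditional density of $a$ given $(M,J)$, relative to the uniform law. The columns of $A$ are independent, so

$$\mathbb E\ln f_{M,J}(a)=\frac1m\sum_j I(M;Ae_j)\le S/m .$$

The negative part of $\ln f_{M,J}(a)$ has expectation at most 1, because $u\ln(1/u)\le1$. Therefore $\mathbb P(f_{M,J}(a)>e^k)\le(S/m+1)/k$.

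For each $(M,J)$, apply (2) to $f_{M,J}\mathbf 1\{f_{M,J}\le e^k\}$ and the decoder's acceptance function. The discarded part contributes between 0 and $(S/m+1)/k$ to each acceptance probability. The two probabilities thus differ by at most $4R/m+(S/m+1)/k$. This is at most $0.1$ when $S\le mk/20$ and $m$ is large. □

The loss may grow arbitrarily fast, so we will need coefficient vectors whose predictions are uniformly bounded. The next lemma supplies them.

**Lemma 4.3:** *For all $B,\delta>0$ there is $T$ with the following property. Let $Y$ have at most $3m$ rows, each a unit vector in $\mathbb R^m$. Let $v^*\in[-B,B]^m$ have independent, finitely supported, mean-zero coordinates. With probability at least $0.99$, there is $v$ with*

$$\|v\|_\infty\le2B,\qquad \|Yv\|_\infty\le T,\qquad \operatorname{rms}(v-v^*)\le\delta .$$

*Proof.* Let $\pi_l$ be the integer nearest to $(Yv^*)_l/T$, and put $v=v^*-\mathbb E[v^*\mid\pi]$. The first two bounds always hold.

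We have $\mathbb E\pi_l^2\le4B^2/T^2$. By Gibbs' inequality, the entropy of $\pi_l$ is at most

$$\epsilon_T=4B^2/T+\ln\sum_{j\in\mathbb Z}e^{-Tj^2},$$

which tends to zero as $T\to\infty$. Pinsker's inequality and independence give

$$\mathbb E\|v-v^*\|_2^2\le2B^2\sum_jI(v_j^*;\pi)\le 2B^2I(v^*;\pi)\le6B^2m\,\epsilon_T .$$

Take $T$ large and apply Markov's inequality. □

### 4.2. A Lower Bound for Every Non-Quadratic Loss

Fix a label $y_0$ for which $\phi=L(\cdot,y_0)$ is not quadratic, and define

$$\psi(u)=\phi(u)+2\phi(-u/2)-3\phi(0).$$

This function is convex, nonnegative by Jensen's inequality, and zero at the origin. Up to an additive constant, $\psi(x^\top w+tz)$ is the total loss of three examples with label $y_0$: one with features $(x,z)$ and two with features $-(x,z)/2$.

**Lemma 4.4:** *(i) There are $u_0,p,q$ such that $\psi$ is differentiable at the points $u_0\pm p\pm q$ and*

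$$\Delta:=\sum_{\sigma,\tau\in\{\pm1\}}\sigma\tau\,\psi'(u_0+\sigma p+\tau q)\ne0 .$$

*(ii) There are $u_1\in\mathbb R$, finitely supported symmetric laws $\mu_0,\mu_1$ of equal variance, and an odd function $V$ with the following property. For $\Psi(u)=\psi(u_1+u)+\psi(u_1-u)$ and its convex conjugate $\Psi^*$, the expectation $\mathbb E_{\mu_0}\Psi^*$ is finite, and*

$$g:=\mathbb E_{\mu_1}\big[\zeta V(\zeta)-\Psi(V(\zeta))\big]-\mathbb E_{\mu_0}\Psi^*(\zeta)>0 .$$

*Proof.* We first show that $\psi$ is not quadratic. Otherwise $\psi(u)=cu^2$, and $h(u)=\phi(u)-\phi(0)-\frac23cu^2$ satisfies $h(u)=-2h(-u/2)$. Thus $h(u)/u$ is invariant under $u\mapsto-u/2$. It has one-sided limits at zero because $\phi$ is convex, so it is constant. This makes $\phi$ quadratic, a contradiction.

If (i) failed, the mixed difference would vanish for all $p,q$ and almost every $u_0$. Every mollification of $\psi$ would then have zero third derivative. Their limit $\psi$ would be quadratic, so (i) holds.

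Similarly, if $\Psi$ were quadratic for every $u_1$, every mollification of $\psi$ would have zero fourth derivative. A convex polynomial of degree at most three is quadratic, so this is impossible. Fix $u_1$ with $\Psi$ not quadratic. We claim that there are $s,h$ with

$$\Psi^*(s)+3\Psi^*(s+2h)<3\Psi^*(s+h)+\Psi^*(s+3h)\le\infty .$$

Since $\Psi$ is not affine, the domain of $\Psi^*$ is a nondegenerate interval. If it is not all of $\mathbb R$, place $s,s+h,s+2h$ inside it and $s+3h$ outside. Otherwise $\Psi^*$ is continuous, and it is not quadratic because $\Psi^{**}=\Psi$. A continuous function whose third differences all vanish is quadratic. Some third difference is therefore nonzero, and reversing the progression if necessary gives the required sign.

Let $\mu_0$ and $\mu_1$ be the symmetrizations of $\frac14\delta_s+\frac34\delta_{s+2h}$ and $\frac34\delta_{s+h}+\frac14\delta_{s+3h}$. Their second moments agree. Since $\Psi^*$ is even, $\mathbb E_{\mu_0}\Psi^*<\mathbb E_{\mu_1}\Psi^*$. On each atom of $\mu_1$, choose $V(\zeta)$ far enough along a maximizing sequence for $\Psi^*(\zeta)$. The choice can be made odd because $\Psi$ is even. □

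*Proof of the lower bound in Theorem 4.1.* We apply Theorem 4.2 to the laws of Lemma 4.4 and turn the game into an instance of utility prediction.

**Step 1: the instance.** Put $\bar\psi(u)=\psi(u)+\psi(-u)$, and for $u\in\mathbb R^m$ let

$$Q(u)=\frac1m\sum_{l=1}^{2m}\bar\psi\big((Gu)_l\big).$$

The function $\bar\psi$ is even, convex, zero at the origin and not identically zero, so it grows at least linearly. Jensen's inequality and (S2) give $Q(u)\ge2\bar\psi(c_0\|u\|_2/2)$. Hence there are constants $r_0,\ell_0>0$ with

$$Q(u)\ge\ell\,(\|u\|_2-r_0)\qquad\text{for all }u\text{ and all }0\le\ell\le\ell_0. \tag{3}$$

The existing coefficients are $w=(s,v/\sqrt m)$ with $s,v\in\mathbb R^m$, so $d=2m$. The new coefficient is $t$. Put $\theta=2/(\eta R\Delta)$. For constants $\Lambda,\beta>0$ chosen below, define

$$\begin{aligned}\mathcal E(s,v,t)={}&Q\big(\Lambda(s-te_J)\big)+Q\big(\beta v/\sqrt m\big)+\frac1m\sum_{j,\sigma}\psi(u_1t+\sigma v_j)\\&+\frac1m\sum_{i,r,\sigma,\tau}\psi\Big((u_0+\tau qb_{ir})\,t+\sigma p\,(As)_{ir}-\sigma\tau\theta\,(Hv)_i\Big),\end{aligned}$$

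where $\sigma,\tau$ range over $\{\pm1\}$. The function $m\mathcal E$ is a sum of $O(m)$ values of $\psi$ at linear forms in $(w,t)$. Up to a constant, it is therefore the total loss of $O(m)$ examples. Their matrix $X$ depends only on $A$, and their new feature $z$ depends only on $(J,b)$.

Let $\Phi(t)=\inf_{s,v}\mathcal E(s,v,t)$. We first show that $\Phi(1)$ separates $\mathcal D_0$ from $\mathcal D_1$.

Denote the last term of $\mathcal E$ at $t=1$ by $\mathcal X(s,v)$. At $(s,v)=(e_J,0)$, substitute $\sigma a_{ir}$ for $\sigma$ and $\tau b_{ir}$ for $\tau$. Since $a_{ir}b_{ir}=\omega_{ir}$, this gives

$$\mathcal X(e_J,0)=RC_0,\qquad \nabla_v\mathcal X(e_J,0)=-\frac1m\mathcal F\omega, \tag{4}$$

where $C_0=\sum_{\sigma,\tau}\psi(u_0+\sigma p+\tau q)$. From now on, assume the event in Theorem 4.2(a) and the bound $\|A\|=O(\sqrt N)$.

**Step 2: an upper bound under $\mathcal D_1$.** Put $v_j^*=V(\zeta_j)$, and let $B$ bound these values. Apply Lemma 4.3, with tolerance $\delta_1$, to the rows of $H$ and $G/\sqrt m$. Evaluate $\mathcal E$ at $(e_J,v,1)$ for the resulting $v$.

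The first term is zero, and the second is at most $2\bar\psi(\beta T)$. Each argument of $\psi$ in $\mathcal X$ moves by at most $|\theta|T$ from one of four fixed points of differentiability. The error in linearizing $\mathcal X$ by (4) is therefore at most $R\operatorname{err}(|\theta|T)$, for a fixed function with $\operatorname{err}(u)/u\to0$ as $u\to0$. Replacing $\mathcal F\omega$ by $\zeta$, and then $v$ by $v^*$, gives

$$\Phi(1)\le RC_0-\frac1m\sum_j\big[\zeta_jv_j^*-\Psi(v_j^*)\big]+C\delta_1+2\bar\psi(\beta T)+2B\delta+R\operatorname{err}(|\theta|T). \tag{5}$$

Here $C$ is the Lipschitz constant of $\Psi$ on $[-2B,2B]$ plus the largest atom of $\mu_1$.

**Step 3: a lower bound under $\mathcal D_0$.** The convex function $\mathcal X$ lies above its tangent plane at $(e_J,0)$. The part of that plane involving $s$ has absolute value

$$O\big(m^{-1}\|A(s-e_J)\|_1\big)\le C_1\|s-e_J\|_2,$$

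where $C_1$ may depend on $R$ but not on $\Lambda$. By (4), for all $s$ and $v$,

$$\mathcal X(s,v)\ge RC_0-\frac1m\langle\zeta,v\rangle-\delta\operatorname{rms}(v)-C_1\|s-e_J\|_2 .$$

Apply (3) to the first two terms of $\mathcal E$, with slopes $C_1/\Lambda$ and $\delta/\beta$. For the third term, use $\Psi(v_j)-\zeta_jv_j\ge-\Psi^*(\zeta_j)$. Provided both slopes are at most $\ell_0$,

$$\Phi(1)\ge RC_0-\frac1m\sum_j\Psi^*(\zeta_j)-\frac{r_0\delta}{\beta}-\frac{r_0C_1}{\Lambda}. \tag{6}$$

**Step 4: the constants.** Choose them in the following order: $\delta_1$, which fixes $T$; then $\beta$; then $\delta$, which fixes $\eta$; then $R$; and finally $\Lambda$. In this order, the slope conditions can be met and each of the six error terms in (5) and (6) can be made at most $g/20$. In particular, $R\operatorname{err}\big(2T/(\eta R|\Delta|)\big)\to0$ as $R\to\infty$.

Put $\Phi_0=RC_0-\mathbb E_{\mu_0}\Psi^*$. By the law of large numbers, for large $m$ each of the following holds, together with the events assumed above, with probability at least $0.9$:

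$$\Phi(1)\ge\Phi_0-g/4\ \text{ under }\mathcal D_0,\qquad \Phi(1)\le\Phi_0-3g/4\ \text{ under }\mathcal D_1. \tag{7}$$

**Step 5: fixing the new coefficient.** By (L2), for a large enough integer $k_0$ the function

$$\Gamma_0(t)=k_0\big[L(t,y_1)-L(0,y_1)\big]+\bar\psi(t)$$

takes a negative value. It is convex, coercive and zero at the origin, so its minimizers form a compact interval that excludes zero. Let $t^*$ be the minimizer closest to zero. Then $\Gamma(t)=\Gamma_0(t^*t)$ has smallest minimizer 1.

Up to a constant, $\Gamma$ is the total loss of $k_0+6$ examples whose existing features are zero. Add $Wm$ copies of this group, for a positive integer $W$. At $t=0$ we have $\mathcal E\ge0$, with equality at $w=0$. We may thus take $w_0=0$, and

$$U(z)=-\frac mn\inf_t\big[\Phi(t)+W\Gamma(t)\big].$$

The function $\Phi$ is convex and nonnegative, with $\Phi(0)=0$. Hence $\Phi(t)\ge\Phi(1)$ for $t\ge1$. Also $\Phi(2)\le\mathcal E(2e_J,0,2)\le C_2$ for a constant $C_2>0$, so $\Phi(t)\ge\Phi(1)-C_2(1-t)$ for $t\le1$.

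Put $t_0=1-g/(4C_2)$, and choose $W$ with $W(\Gamma(t_0)-\Gamma(1))\ge g/4$. Convexity then gives $W(\Gamma(t)-\Gamma(1))\ge C_2(1-t)$ for all $t\le t_0$. Consequently,

$$\Phi(1)+W\Gamma(1)-g/4\ \le\ \inf_t\big[\Phi(t)+W\Gamma(t)\big]\ \le\ \Phi(1)+W\Gamma(1).$$

On the events in (7), the utility therefore lies in one of two fixed ranges, separated by $gm/(4n)$. Both $n/m$ and $L_0$ are positive constants.

**Step 6: regularity and conclusion.** The operator norm bounds on $A$, $G$ and $H$ give $\|Xw\|_2^2=O(m\|w\|_2^2)$. The first and third terms of $\mathcal E$ give

$$\|Xw\|_2^2\ge\Lambda^2\|Gs\|_2^2+\|v\|_2^2=\Omega(m\|w\|_2^2).$$

The entries of $z$ are bounded, and $z_i=t^*$ on at least $m$ examples with $x_i=0$. The instance is thus $K$-regular, with $n\le Kd$, for a constant $K$.

Fix $\varepsilon<gm/(8nL_0)$. The labels, the predictor $w_0=0$ and its predictions are the same in all these instances. A scheme with accuracy $\varepsilon$ therefore gives a protocol for the game, which accepts when $\hat U$ exceeds the midpoint of the gap. It accepts with probability at least $0.9\cdot\frac23=0.6$ under $\mathcal D_1$ and at most $0.4$ under $\mathcal D_0$. By Theorem 4.2(b), it uses $\Omega(d^2/\log d)$ bits. □

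Storing $A$ takes $O(d^2)$ bits and permits exact re-training. On this family, the bound is therefore within a factor $O(\log d)$ of optimal.

Ranking two features is equally hard. Consider a feature that agrees with $z$ on $j$ of the groups added in Step 5 and is zero elsewhere. Its utility is $-j\Gamma(1)/n$, regardless of $A$. A suitable $j$ places this value near the middle of the gap, so comparing it with $U(z)$ also wins the game.

### 4.3. A Utility Prediction Algorithm

For squared loss, the information missing from the gradient is the distance from $z$ to the span of the existing features. This can be recorded in advance by fitting the existing features to pure noise. The same method gives a constant-factor estimate whenever the curvature of the loss varies by a bounded factor.

Suppose that $L$ is differentiable and that, for some $c(y)>0$, some $\kappa\ge1$ and all $u,h,y$,

$$c(y)h^2\le L(u+h,y)-L(u,y)-L'(u,y)h\le\kappa\,c(y)h^2. \tag{8}$$

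Let $D=\operatorname{diag}\big(\sqrt{c(y_i)}\big)$, and let $\Pi$ project onto the orthogonal complement of the columns of $DX$.

> **Algorithm 1**: Utility Prediction by Noise Probes
>
> **Parameters**: $\varepsilon,\gamma\in(0,1]$ and $k=O(\varepsilon^{-2})$.
>
> **Encoder**: For $j=1,\dots,k$, draw $g_j\sim\mathcal N(0,I_n)$ and compute the least-squares residual $\Pi g_j$. Round its coordinates, independently and without bias, to adjacent multiples of $\varepsilon\gamma/100$. Store the result $q_j$.
>
> **Decoder**: Compute $\hat\sigma^2=\frac1k\sum_j\langle q_j,Dz\rangle^2$ and return $\hat U=\langle\lambda,z\rangle^2/(4n\hat\sigma^2)$.

**Theorem 4.5:** *Assume (8). Algorithm 1 can be implemented with $O\big(n\varepsilon^{-2}\log\frac{2}{\varepsilon\gamma}\big)$ bits, and its decoder uses $O(n\varepsilon^{-2})$ arithmetic operations. For each $z$ with $\|\Pi Dz\|_2\ge\gamma\|Dz\|_2>0$, with probability at least $2/3$,*

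$$(1-\varepsilon)U(z)\le\hat U\le(1+\varepsilon)\kappa\,U(z).$$

*Proof.* Put $\sigma=\|\Pi Dz\|_2$. Optimality of $w_0$ gives $X^\top\lambda=0$. By (8), moving to $(w_0+w,t)$ changes the total loss by $t\langle\lambda,z\rangle$ plus a remainder between $\|D(Xw+tz)\|_2^2$ and $\kappa$ times that quantity. Optimizing over $w$ and $t$ gives

$$U_0/\kappa\le U(z)\le U_0,\qquad U_0=\frac{\langle\lambda,z\rangle^2}{4n\sigma^2}.$$

The variables $\langle\Pi g_j,Dz\rangle$ are independent $\mathcal N(0,\sigma^2)$. For a suitable $k=O(\varepsilon^{-2})$, their root mean square lies in $(1\pm\varepsilon/6)\sigma$ with probability at least $0.9$. Rounding adds to each an error with second moment at most $(\varepsilon\sigma/100)^2$. The root mean square of these errors is thus at most $\varepsilon\sigma/30$ with probability at least $0.9$. On both events $\hat\sigma\in(1\pm\varepsilon/5)\sigma$, and hence $\hat U\in(1\pm\varepsilon)U_0$.

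With probability at least $0.9$, the $nk$ stored integers have mean square $O((\varepsilon\gamma)^{-2})$. Encode an integer $i$ by a prefix code of length $O(\log(2+|i|))$. Jensen's inequality then gives the stated size, and the encoder reports failure if it is exceeded. The total failure probability is at most $0.3$. □

A quadratic loss has $\kappa=1$. On $K$-regular instances, (L3) and (D2) allow $\gamma=\Omega(K^{-2})$. This proves that T1 implies T2 and completes the proof of Theorem 4.1.

## 5. Consequences for Standard Learners

### 5.1. Classification

By Theorem 4.5, the constant $\varepsilon$ in the lower bound must be small when the loss is nearly quadratic. For the usual classification losses it can be arbitrarily close to $1/2$, which is the accuracy of the constant guess $L_0/2$.

**Theorem 5.1:** *Let $L(u,y)=\phi(yu)$ for $y\in\{\pm1\}$, where $\phi$ is convex and nonincreasing, $\phi(0)>0$, and $\phi(u)\to0$ as $u\to\infty$. For every $\varepsilon\in(0,\frac12)$ there are $K,c>0$ such that the following holds for infinitely many $d$. Distinguishing $U\le\varepsilon L_0$ from $U\ge(1-\varepsilon)L_0$ with probability $2/3$, on $K$-regular instances with $n\le Kd$, requires $cd^2/\log d$ bits.*

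*Proof.* Let $\mu_0$ be uniform on $\{\pm1\}$. Let $\mu_1$ give mass $1/128$ to each of $\pm8$ and the rest to zero. Both have variance 1, and their first absolute moments are 1 and $1/8$. Apply Theorem 4.2 with $\delta=1/50$.

The existing coefficients are $w=(s,h/\sqrt m,u/\sqrt m)$, with $s,u\in\mathbb R^m$ and $h\in\mathbb R^N$. Consider four families of linear forms in $(w,t)$:

1. $\pm\big(G(s-te_J)\big)_l$, for each $l$;
2. $(1+\tau b_{ir})t+\sigma(As)_{ir}+\sigma\tau h_{ir}$, for each $(i,r)$ and $\sigma,\tau\in\{\pm1\}$;
3. $u_j\pm(\mathcal Fh)_j$, for each $j$;
4. $t/4-\frac1m\sum_ju_j$, repeated $2m$ times.

For each form, include an example whose prediction is $\Lambda$ times the form. Add $Wm$ examples whose prediction is $t$, where the constant $W$ makes these at least a $1-\varepsilon$ fraction of the data. All labels are $+1$. (Negating an example together with its label changes nothing, so the classes can be balanced.)

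Again $X$ depends only on $A$, and $z$ only on $(J,b)$. At $t=0$ the forms sum to zero, so Jensen's inequality allows $w_0=0$, with $L_0=\phi(0)$. At $t=0$, the squares of the first three families also sum to at least $2\|Gs\|_2^2+4\|h\|_2^2+2\|u\|_2^2$. Regularity follows as in Step 6 of Section 4.2. The events used below hold jointly with probability at least $0.9$ under the relevant distribution.

Under $\mathcal D_1$ we have $\|\mathcal F\omega\|_1/m\le1/8+\delta+o(1)<1/4$. For $t>0$, take $s=te_J$, $h=t\omega$ and $u_j=t|(\mathcal F\omega)_j|$. All forms are then nonnegative; those of the second family equal $t(1+\sigma a_{ir})(1+\tau b_{ir})$. Letting $t\to\infty$ gives $U\ge(1-\varepsilon)L_0$.

Under $\mathcal D_0$, fix any $w$ and any $t>0$. Let $mZ$ be the sum of the negative parts of all the forms. We show that $Z\ge c_1t$ for a constant $c_1>0$ independent of $\Lambda$.

The first family gives $\|s-te_J\|_2\le Z/c_0$. Hence $\tilde a=A(s-te_J)$ satisfies $\|\tilde a\|_1=O(mZ)$. For $\sigma=-a_{ir}$, the forms of the second family equal $\sigma\tilde a_{ir}\pm(h_{ir}-t\omega_{ir})$, so $\|h-t\omega\|_1=O(mZ)$. The last two families give $\|\mathcal Fh\|_1/m\le t/4+O(Z)$.

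Apply Lemma 4.3 with $v^*=\zeta$, $Y=H$ and tolerance $\delta$. The resulting $v$ has $\|v\|_\infty\le2$, $\|Hv\|_\infty\le T$ and $\langle v,\mathcal F\omega\rangle/m\ge1-3\delta$. Moreover,

$$|\langle v,\mathcal F(h-t\omega)\rangle|\le\frac{2T}{\eta R}\|h-t\omega\|_1=O(mZ).$$

Therefore

$$0.94\,t-O(Z)\le\frac1m\langle v,\mathcal Fh\rangle\le\frac t2+O(Z),$$

which gives $Z\ge c_1t$.

Let $-\ell<0$ be the right derivative of $\phi$ at zero. For all $x$, we have $\phi(x)\ge\phi(0)-\ell x$ and $\phi(x)\ge\ell\max(-x,0)$. With $\Lambda=W/c_1$, the total loss is thus at least

$$Wm\big(\phi(0)-\ell t\big)+\ell\Lambda mZ\ge Wm\,\phi(0).$$

For $t\le0$ the same bound follows from monotonicity. Hence $U\le\varepsilon L_0$, and Theorem 4.2(b) applies as before. □

The theorem covers logistic, hinge, squared hinge and exponential loss.

### 5.2. Penalized Learners

Let $\operatorname{pen}:\mathbb R\to[0,\infty)$ be convex with $\operatorname{pen}(0)=0$. Add $\sum_j\operatorname{pen}(w_j)+\operatorname{pen}(t)$ to the total loss, and define $L_0$ and $U$ from the penalized objective divided by $n$. Ridge regression is least squares with $d+1$ artificial examples, so Theorem 4.5 applies to it. The lasso and the elastic net fall on the other side of the dichotomy.

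**Corollary 5.2:** *Suppose that either $L$ satisfies (L1)–(L2) and is not quadratic, or $L(u,y)=(u-y)^2$ with real labels and the penalty is not quadratic. Then, for infinitely many $d$, some fixed accuracy requires $\Omega(d^2/\log d)$ bits on instances with $n=O(d)$. These instances are not claimed to be regular.*

*Proof.* In the first case, multiply $X$ from Section 4.2 by a large factor depending only on $m$. The predictor $w_0=0$ remains optimal. The lower bound on the objective under $\mathcal D_0$ remains valid because the penalty is nonnegative. The point used under $\mathcal D_1$ now has total penalty at most $\operatorname{pen}(1)+1$, which is negligible after division by $n$.

In the second case, append the $n\times n$ identity matrix to the existing features, as in the classical link between the lasso and Huber regression (She & Owen, 2011). Minimizing over its coefficients replaces the loss by $M(y-u)$, where

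$$M(r)=\min_e\big[(r-e)^2+\operatorname{pen}(e)\big].$$

Since $M^*(r)=\operatorname{pen}^*(r)+r^2/4$, the function $M$ is not quadratic. The new loss satisfies (L1) and (L2), so the first case applies to it. The current coefficients of the identity columns, and hence the current predictions, depend only on the labels. They reveal nothing about $A$. □

## 6. Future Work

Our bounds leave a factor of $\log d$ between the memory required and the size of the hard datasets. Constant-factor estimation is only partly classified: Theorem 4.5 achieves it under bounded curvature ratio and Theorem 5.1 excludes it for classification, but neither covers $|u-y|^p$ with $p\ne2$. The lower bounds concern memory, and it would be valuable to bound the running time of decoders that may re-read the data. Finally, the hard instances are worst-case, with unoptimized constants. Identifying distributional conditions under which gradient scores predict the size of the gain would help explain their success in practice.

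## 7. Conclusions

For a linear predictor with a differentiable convex loss, the current predictions determine whether a new feature helps. Predicting how much it helps is a different problem. For quadratic losses, a few fits to random noise record everything that is needed. For every other convex loss, accurate prediction in the worst case requires nearly as much stored information as re-training.

## References

Aaronson, S. BQP and the polynomial hierarchy. *STOC*, 2010.

Andoni, A., Krauthgamer, R., and Razenshteyn, I. Sketching and embedding are equivalent for norms. *SIAM J. Comput.*, 2018.

Bonami, A. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 1970.

Cai, T. T. and Low, M. G. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

Braverman, V. and Ostrovsky, R. Zero-one frequency laws. *STOC*, 2010.

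Chattopadhyay, E., Hatami, P., Hosseini, K., and Lovett, S. Pseudorandom generators from polarizing random walks. *Theory of Computing*, 2019.

Clarkson, K. L. and Woodruff, D. P. Numerical linear algebra in the streaming model. *STOC*, 2009.

Dexter, G., Drineas, P., and Khanna, R. The space complexity of approximating logistic loss. arXiv:2412.02639, 2024.

Elenberg, E. R., Khanna, R., Dimakis, A. G., and Negahban, S. Restricted strong convexity implies weak submodularity. *Ann. Statist.*, 2018.

Fan, J. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 1991.

Gavinsky, D., Kempe, J., Kerenidis, I., Raz, R., and de Wolf, R. Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*, 2007.

Girish, U., Raz, R., and Tal, A. Quantum versus randomized communication complexity, with efficient players. *ITCS*, 2021.

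Hanada, H., Hashimoto, N., Taji, K., and Takeuchi, I. Generalized low-rank update: Model parameter bounds for low-rank training data modifications. arXiv:2306.12670, 2023.

Koepke, H. and Bilenko, M. Fast prediction of new feature utility. *ICML*, 2012. arXiv:1206.4680.

Kong, W. and Valiant, G. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

Li, Y., Wang, R., and Woodruff, D. P. Tight bounds for the subspace sketch problem with applications. *SODA*, 2020.

Lin, D., Foster, D. P., and Ungar, L. H. VIF regression: A fast regression algorithm for large data. *J. Amer. Statist. Assoc.*, 2011.

Litvak, A. E., Pajor, A., Rudelson, M., Tomczak-Jaegermann, N., and Vershynin, R. Euclidean embeddings in spaces of finite volume ratio via random matrices. *J. Reine Angew. Math.*, 2005.

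She, Y. and Owen, A. B. Outlier detection using nonconvex penalized regression. *J. Amer. Statist. Assoc.*, 2011.

Spencer, J. Six standard deviations suffice. *Trans. Amer. Math. Soc.*, 1985.

Spielman, D. A. and Srivastava, N. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.

Woodruff, D. P. and Yasuda, T. High-dimensional geometric streaming in polynomial space. *FOCS*, 2022.
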